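\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PI}{\mathcal{P}(I)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ju}{\overline{J}}
\newcommand{\Jl}{\underline{J}}

\begin{document}

\title[Decentralized saddle-points for mean-field Markov chains]{Saddle-points for Markov chains of mean-field type under decentralized information}
\author{Claude}
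\date{Autonomous unpublished manuscript}
\subjclass[2020]{91A15, 49N70, 49N80, 60J27, 93A14}
\keywords{Nonlinear Markov chain, zero-sum game, saddle-point, Isaacs' condition, public randomness, expander, undecidability}

\begin{abstract}
We study zero-sum games for finite-state Markov chains of mean-field type, with Lipschitz data satisfying Isaacs' condition, when the actions applied to an individual depend only on what that individual observes. If individuals sample the population privately at rate $\kappa$ and share a public source of randomness, we construct $\ep$-saddle-points with $\ep=O(\kappa^{-1/6})$ and show that this exponent is optimal. For growing populations on observation networks, again with public randomness, the duality gap tends to zero in every game if and only if an explicit sampling index of the networks tends to zero. Without public randomness it is undecidable, for a fixed chain and piecewise linear terminal payoffs, whether the gap vanishes as $\kappa\to\infty$. However, if the total jump intensity is bounded below, every large finite population has a network on which pure $\ep$-saddle-points exist and each individual observes only $O(\ep^{-8})$ others.
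\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Markov chain of mean-field type describes one individual in a large population, with jump intensities that depend on the distribution of states in that population. In the associated zero-sum game, two players with opposite objectives act on every individual. Choutri, Djehiche and Tembine \cite{CDT} formulated this game with both controls given as functionals of the path of the individual, as Djehiche and Hamad\`ene \cite{DH} did for diffusions. This formulation is decentralized, since nobody is assumed to see the population. A saddle-point is obtained in \cite{CDT} on the hypothesis that a nonlocal Hamiltonian and the terminal payoff have one. This leaves open whether saddle-points, even approximate ones, follow from conditions on the data.

The general existence theory uses much more information. If the players can react to the law of the state or to the control of the opponent, Isaacs' condition yields a value. See Kolokoltsov \cite{Ko}, Averboukh \cite{Av19} and Cosso and Pham \cite{CP}. Guan, Afshari and Tsiotras \cite{GAT} treat large competing teams in discrete time when every agent is told the exact empirical distributions. For decentralized teams, Sanjari, Saldi and Y\"uksel \cite{SSY} obtain equilibria by randomizing over policies. Subsampling of a population is used in cooperative learning \cite{AK}, and expanders appear as interaction graphs in linear-quadratic mean-field games \cite{ZC}. In this paper we determine how much an individual must observe for a general nonlinear zero-sum game to have approximate saddle-points in feedback controls.

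With a single controller the flow of laws can be computed in advance. Against an opponent it has to be estimated, and good estimates are not enough. Optimal feedbacks are in general discontinuous \cite{BS} and sensitive to measurement errors \cite{LS}. Near a discontinuity, individuals with slightly different estimates take conflicting actions, and the opponent can steer the population to such a point. This is a collective form of Buridan's principle \cite{La}.

We work with a finite state space, Lipschitz Markovian data and the usual pointwise Isaacs' condition. First, we let each individual see the state of a randomly drawn member of the population at rate $\kappa$. The enlarged chain is again of mean-field type. If all individuals also see a common source of randomness, which is not hidden from the opponent, then each player can guarantee the full-information value up to $C\kappa^{-1/6}$ (Theorem \ref{upper}). A two-state game shows that the exponent $1/6$ is optimal (Theorem \ref{sharp}). Without the common source, homotopy obstructions appear, and no algorithm decides whether the duality gap vanishes as $\kappa\to\infty$ (Theorem \ref{undec}).

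Next, we place $N$ individuals on an arbitrary observation network $G$ and introduce an index $\gamma(G)$ which measures how well neighborhoods sample the population. With public randomness, the gap tends to zero in every game if and only if $\gamma(G_N)\to0$ (Theorem \ref{network}). This holds for good expanders whose degree grows arbitrarily slowly, and fails for lattices with local observation. Finally, if the total jump intensity is bounded below, a few individuals watched by everybody can replace the public randomness, although the opponent controls them too. This gives $\ep$-saddle-points in pure controls, with a number of observations per individual that does not depend on $N$ (Theorem \ref{pure} and Corollary \ref{sparse}).

Our strategies aim along the gradient of an inf-convolution of the value function, as in \cite{KS,CLSS}. Artificial noise is used in the stochastic guides of \cite{KK,Av16}, where there is one controller and hence no disagreement to resolve. The main new step is Proposition \ref{key}. All individuals add the same jump process to their private estimates. By semiconcavity, the loss caused by their disagreement is bounded by second differences of the regularized value function, and the generator of the jump process cancels these terms. We also borrow the random-sign adversary from sequential prediction \cite{Co} and shared random rounding from \cite{ILPS}. The undecidability rests on a theorem of \v{C}adek et al.\ \cite{CKMVW}, which Franek and Kr\v{c}\'al \cite{FK} applied in a similar spirit to systems of equations.

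Section 2 contains the preliminaries and the main estimate. Sections 3 and 4 treat private sampling with and without public randomness, and Section 5 treats networks.

\section{Preliminaries}

\subsection{Jump processes of mean-field type}
Let $\mathcal E$ be a finite set and let $\Omega$ be the space of c\`adl\`ag paths $[0,T]\to\mathcal E$, with its natural filtration $(\F_t)$. For probability measures on $\Omega$ put
\[
D_t(P,Q):=2\sup_{A\in\F_t}|P(A)-Q(A)|.
\]
Let $\Lambda_e(t,\omega,Q)\ge0$ denote the intensity of a jump to $e\in\mathcal E$. We call $\Lambda$ \emph{regular} if it is bounded, predictable for each $Q$, and Lipschitz in $Q$ for $D_t$, uniformly in $(t,\omega)$. The following variant of the fixed point theorem of \cite{CDT} allows vanishing intensities. It is proved in the appendix.

\begin{lemma}\label{fix}
Fix an initial law. For regular $\Lambda$ there is a unique law $P$ under which the coordinate process has intensities $\Lambda(\cdot,P)$. If $P'$ corresponds to another regular $\Lambda'$, then
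\begin{equation}\label{stab}
D_t(P,P')\le C_{\Lambda'}\,E_P\int_0^t\sum_e|\Lambda_e(s,\cdot,P)-\Lambda'_e(s,\cdot,P)|\,ds .
\end{equation}
In particular, the restriction of $P$ to $\F_t$ depends only on the intensities up to time $t$. If $\Lambda$ depends measurably on a parameter, so does $P$.
\end{lemma}

\subsection{The Isaacs equation}
Let $I$ be a set with $n$ elements. We view $\PI$ as the unit simplex of $\R^I$, with Euclidean norm $|\cdot|$, basis $(e_i)$ and nearest point projection $\pr:\R^I\to\PI$. A \emph{game} consists of $I$, a horizon $T$, an initial law $\xi$, compact subsets $U,V$ of Euclidean spaces, intensities $\lambda_{ij}(t,\mu,u,v)\ge0$, running payoffs $f_i(t,\mu,u,v)$ and a terminal payoff $h(\mu)$. The player who chooses $u$ minimizes. For $p\in\R^I$ set
\[
H_i(t,\mu,p,u,v):=f_i(t,\mu,u,v)+\sum_{j\ne i}\lambda_{ij}(t,\mu,u,v)(p_j-p_i).
\]
We use the following assumptions.
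\begin{itemize}
\item[(A1)] The functions $\lambda_{ij}$ and $f_i$ are continuous, and Lipschitz in $(t,\mu)$ uniformly in $(u,v)$. The function $h$ is Lipschitz.
\item[(A2)] (Isaacs' condition) For all $i,t,\mu,p$,
\[
\min_{u\in U}\max_{v\in V}H_i=\max_{v\in V}\min_{u\in U}H_i=:H_i^*(t,\mu,p).
\]
\end{itemize}
From now on, $C$ is a constant that depends only on the game and may vary between occurrences.

For $(t,m)\in[-1,T]\times\R^I$ put $H(t,m,p):=\sum_i\pr(m)_i\,H^*_i(t\vee0,\pr(m),p)$. This is the Hamiltonian of a deterministic differential game with action sets $U^I$ and $V^I$. On $\PI$ it is the game in which the players observe the law and choose one action for each state. By \cite{ES}, its value function $W$ is bounded and Lipschitz, and is the viscosity solution of
\[
\partial_tW+H(t,m,\nabla W)=0,\qquad W(T,m)=h(\pr(m)).
\]
In particular, if $\phi$ is smooth and $W-\phi$ has a minimum at $(s,y)$ with $-1<s<T$, then $\partial_t\phi(s,y)+H(s,y,\nabla\phi(s,y))\le0$. We call $W_0:=W(0,\xi)$ the \emph{full-information value}.

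Exchanging the players and changing the signs of $f$ and $h$ preserves (A1)--(A2) and turns $W$ into $-W$. It will therefore suffice to construct controls for the minimizer.

\subsection{A feedback that tolerates private errors}
Let $L\ge1$ be a Lipschitz constant of $W$. Fix $0<\eta<(1\wedge T)/(2L)$ and put $T_\eta:=T-2L\eta$. For $(t,m)\in[0,T]\times\R^I$ define
\[
w(t,m):=\min_{(s,y)\in[-1,T]\times\R^I}\Big\{W(s,y)+\frac{|t-s|^2+|m-y|^2}{2\eta}\Big\}.
\]
Choose a minimizer $(s,y)$ in a Borel way, and set $q(t,m):=(t-s)/\eta$ and $p(t,m):=(m-y)/\eta$. For $r>0$ put
\[
\Delta_r(t,m):=\frac{4n^2r^2}{\eta}-\sum_{j\in I}\sum_{\pm}\big[w(t,m\pm2\sqrt n\,re_j)-w(t,m)\big].
\]

\begin{lemma}\label{reg}
We have $W-C\eta\le w\le W$ and $|(q,p)|\le2L$, and $w$ is $2L$-Lipschitz. With $(q,p)$ evaluated at $(t,m)$,
\begin{gather}
w(t',m')\le w(t,m)+q(t'-t)+p\cdot(m'-m)+\frac{|t'-t|^2+|m'-m|^2}{2\eta},\label{taylor}\\
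q+H(t,m,p)\le C\eta\qquad\text{if }t<T_\eta.\label{super}
\end{gather}
Moreover, $\Delta_r\ge0$ and
\begin{equation}\label{osc}
|p(t,m+e)-p(t,m)|\le\frac{|e|}{\eta}+\frac{\Delta_r(t,m)}{r}\qquad\text{if }|e|\le r.
\end{equation}
\end{lemma}

\begin{proof}
Comparison with the point $(t,m)$ shows that the minimizer is within distance $2L\eta$ of it. This gives the first two bounds. Using $(s,y)$ as a competitor for $w(t',m')$ gives \eqref{taylor}, and the Lipschitz bound follows. If $t<T_\eta$, then $-1<s<T$, so $q+H(s,y,p)\le0$. Since $H$ is Lipschitz in its first two arguments for $|p|\le2L$, we get \eqref{super}.

Consider
\[
\Psi(z):=w(t,m)+p\cdot z+\frac{|z|^2}{2\eta}-w(t,m+z).
\]
This function is nonnegative by \eqref{taylor}, and convex as a supremum of affine functions. The sum of its values at the $2n$ points $\pm2\sqrt n\,re_j$ is $\Delta_r(t,m)$. The convex hull of these points contains the ball of radius $2r$, so $\Psi\le\Delta_r(t,m)$ on that ball. By \eqref{taylor} at $(t,m+e)$, the vector $\beta:=p-p(t,m+e)+e/\eta$ is a subgradient of $\Psi$ at $e$. If $\beta\neq0$, then
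\[
r|\beta|\le\Psi(e+r\beta/|\beta|)-\Psi(e)\le\Delta_r(t,m).
\]
This proves \eqref{osc}.
\end{proof}

Let $u_i^*(t,\mu,p)$ be a Borel minimizer of $u\mapsto\max_vH_i(t,\mu,p,u,v)$. By (A1) there is $K>0$ such that, for $|p|,|p'|\le2L$ and all $v\in V$,
\begin{equation}\label{sel}
H_i\big(t,\mu,p,u_i^*(t,\mu',p'),v\big)\le H_i^*(t,\mu,p)+K\big(|\mu-\mu'|+|p-p'|\big).
\end{equation}
Given an accuracy $\gamma>0$, put
\[
r_l:=2^l\gamma,\qquad \nu_l:=K4^{1-l}/r_l,\qquad l=0,1,2,\dots
\]
Let $Z$ be the compound Poisson process with $Z(0)=0$ which makes each of the jumps $\pm2\sqrt n\,r_le_j$ at rate $\nu_l$. Denote its generator by $\A$. Since $Z$ is symmetric and $\sum_l\nu_lr_l^2=8K\gamma$,
\begin{equation}\label{Z}
E|Z(t)|\le C\sqrt\gamma,\qquad \A w=\frac{32n^2K\gamma}{\eta}-\sum_l\nu_l\Delta_{r_l}.
\end{equation}

\begin{proposition}\label{key}
Let $t<T_\eta$, $\mu\in\PI$ and $z\in\R^I$. Let $(i,\widehat\mu,v)$ be any random element of $I\times\PI\times V$ such that $i$ has law $\mu$ and $E|\widehat\mu-\mu|^2\le\gamma^2$. Put $u:=u_i^*(t,\widehat\mu,p(t,\widehat\mu+z))$. Then, with $(q,p)$ evaluated at $(t,\mu+z)$,
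\[
q+E\,H_i(t,\mu,p,u,v)+\A w(t,\mu+z)\le C\Big(\eta+|z|+\frac\gamma\eta\Big).
\]
\end{proposition}

\begin{proof}
By Chebyshev's inequality, the probability that $l$ is the least index with $|\widehat\mu-\mu|\le r_l$ is at most $4^{1-l}$. Hence \eqref{osc} and \eqref{Z} give
\[
K\,E|p(t,\widehat\mu+z)-p|\le\frac{K\gamma}{\eta}+\sum_l\nu_l\Delta_{r_l}(t,\mu+z)\le\frac{C\gamma}{\eta}-\A w(t,\mu+z).
\]
By \eqref{sel}, it follows that
\[
E\,H_i(t,\mu,p,u,v)+\A w(t,\mu+z)\le H(t,\mu,p)+C\gamma/\eta.
\]
Finally, $H(t,\mu,p)\le H(t,\mu+z,p)+C|z|$, and \eqref{super} applies.
\end{proof}

\section{The zero-sum game with private sampling}

Fix $\kappa\ge1$ and take $\mathcal E=I\times\{0,1\}^I$, with coordinate process $(x,y)$. A \emph{pure control} is a predictable process with values in $U$, respectively $V$. Given pure controls $u$ and $v$, Lemma \ref{fix} provides a unique law $P^{u,v}$ with the following properties, where $\mu(t)$ is the law of $x(t)$:
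\begin{itemize}
\item $x(0)$ has law $\xi$, and $x$ jumps from $i$ to $j$ at rate $\lambda_{ij}(t,\mu(t),u(t),v(t))$;
\item $y(0)=0$, and the coordinate $y_j$ flips at rate $\kappa\mu_j(t)$.
\end{itemize}
A flip of $y_j$ means that the individual has sampled somebody in state $j$. The payoff is
\[
J(u,v):=E^{u,v}\int_0^Tf_{x(t)}(t,\mu(t),u(t),v(t))\,dt+h(\mu(T)).
\]
The flow $\mu$ is $C$-Lipschitz, and for a.e.\ $t$ and all $p\in\R^I$,
\begin{equation}\label{flow}
p\cdot\dot\mu(t)+E^{u,v}f_{x(t)}(t,\mu(t),u(t),v(t))=E^{u,v}H_{x(t)}(t,\mu(t),p,u(t),v(t)).
\end{equation}

The \emph{public randomness} is a Poisson random measure on $[0,T]\times[0,\infty)$ with Lebesgue intensity. It is defined on a separate space $(\Omega^0,P^0)$ and generates a filtration $(\mathcal G_t)$. A \emph{randomized control} is a $(\mathcal G_t\otimes\F_t)$-predictable process. Both players have access to the same source. For each $\omega^0$, randomized controls reduce to pure ones, and we set $J(u,v):=E^0J(u(\omega^0),v(\omega^0))$. By Lemma \ref{fix}, the flow $\mu$ is then $(\mathcal G_t)$-adapted.

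\begin{definition}
Within either class of controls, $(\widehat u,\widehat v)$ is an \emph{$\ep$-saddle-point} if
\[
\sup_vJ(\widehat u,v)-\inf_uJ(u,\widehat v)\le\ep.
\]
We write $\Ju_\kappa:=\inf_u\sup_vJ$ and $\Jl_\kappa:=\sup_v\inf_uJ$ for pure controls, and $\Ju^{\rm r}_\kappa$, $\Jl^{\rm r}_\kappa$ for randomized ones. The difference between the upper and the lower value is the \emph{duality gap}.
\end{definition}

Let $S_j(t)$ count the flips of $y_j$ up to time $t$. For pure controls the intensities of the $S_j$ are deterministic. By Watanabe's theorem \cite{Br}, the $S_j$ are independent Poisson processes whose increments after time $t$ are independent of $\F_t$. Put $\tau:=\kappa^{-1/3}$ and
\[
\widehat\mu(t):=\xi\quad(t\le\tau),\qquad
\widehat\mu(t):=\pr\Big(\frac{S(t-)-S((t-\tau)-)}{\kappa\tau}\Big)\quad(t>\tau).
\]
Before projection, the bias is at most $C\tau$ and the total variance is at most $1/(\kappa\tau)=\tau^2$. Hence there is $C_0$, depending only on the game, such that for all pure controls and all $t$,
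\begin{equation}\label{est}
E^{u,v}|\widehat\mu(t)-\mu(t)|^2\le C_0^2\kappa^{-2/3}.
\end{equation}

\subsection{Existence of approximate saddle-points}

\begin{theorem}\label{upper}
Assume (A1)--(A2). For every $\kappa\ge1$ there are randomized controls $\widehat u,\widehat v$ such that, for all randomized controls $u,v$,
\[
J(\widehat u,v)\le W_0+C\kappa^{-1/6},\qquad J(u,\widehat v)\ge W_0-C\kappa^{-1/6}.
\]
In particular, $(\widehat u,\widehat v)$ is a $2C\kappa^{-1/6}$-saddle-point.
\end{theorem}

\begin{proof}
Take $\gamma:=C_0\kappa^{-1/3}$ and $\eta:=\sqrt\gamma$. Since $J$ is bounded, we may assume that $\eta<(1\wedge T)/(2L)$. Construct $Z$ from the public randomness, and define
\begin{equation}\label{strategy}
\widehat u(t):=u^*_{x(t-)}\Big(t,\widehat\mu(t),p\big(t,\widehat\mu(t)+Z(t-)\big)\Big).
\end{equation}
Fix $v$. Let $\mu$ be the resulting flow, let $Y:=\mu+Z$, and let $\bar f(t)$ be the expected running payoff at time $t$ given $\omega^0$.

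Between the jumps of $Z$, the function $t\mapsto w(t,Y(t))$ is Lipschitz. By \eqref{taylor}, its derivative is a.e.\ at most $q+p\cdot\dot\mu(t)$, with $(q,p)$ evaluated at $(t,Y(t))$. Since $\mu$ is continuous and adapted, the jumps of $w(t,Y(t))$ have compensator $\A w(t,Y(t))\,dt$. For fixed $\omega^0$ and $t$, the bound \eqref{est} lets us apply Proposition \ref{key} to $(x(t-),\widehat\mu(t),v(t))$ with $z=Z(t-)$. Together with \eqref{flow} and \eqref{Z}, this yields
\begin{align*}
E^0\Big[w(T_\eta,Y(T_\eta))+\int_0^{T_\eta}\bar f(t)\,dt\Big]
&\le w(0,\xi)+C\int_0^{T_\eta}\Big(\eta+E^0|Z(t)|+\frac\gamma\eta\Big)dt\\
&\le W_0+C\sqrt\gamma.
\end{align*}
The running payoff over $[T_\eta,T]$ is at most $C\eta$, and
\[
h(\mu(T))=W(T,\mu(T))\le w(T_\eta,Y(T_\eta))+C\big(\eta+|Z(T_\eta)|\big).
\]
Therefore $J(\widehat u,v)\le W_0+C\sqrt\gamma$. The control $\widehat v$ is obtained by symmetry.
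\end{proof}

\subsection{Optimality of the exponent}
The loss in Theorem \ref{upper} is the square root of the estimation error. We show that no control does better in general. For $\mu\in\mathcal P(\{-1,1\})$, write $\bar\mu:=\mu_1-\mu_{-1}$. Consider the game with $I=\{-1,1\}$, $T=1$, uniform $\xi$, $U=V=[-1,1]$ and
\begin{equation}\label{tanaka}
\lambda_{i,-i}=\frac{1-iv}{2},\qquad f_i=|\bar\mu|-uv,\qquad h=|\bar\mu|.
\end{equation}
It satisfies (A1). It satisfies (A2) because $H_i$ is affine in each action.

\begin{theorem}\label{sharp}
In the game \eqref{tanaka}, for every $\kappa\ge1$,
\[
\Jl^{\rm r}_\kappa=W_0=0,\qquad \Ju^{\rm r}_\kappa\ge\tfrac1{35}\,\kappa^{-1/6}.
\]
\end{theorem}

\begin{proof}
The law $P^{u,v}$ does not depend on $u$, and
\begin{equation}\label{mean}
\frac{d}{dt}\bar\mu(t)=E^{u,v}v(t)-\bar\mu(t),\qquad\bar\mu(0)=0.
\end{equation}
Given a randomized $v$, the control $u(t)=\sgn\bar\mu(t)$ is therefore admissible. It gives $\frac d{dt}|\bar\mu|=E^{u,v}[uv]-|\bar\mu|$ a.e., so $J(u,v)=0$. Also $J(u,0)=0$ for every $u$. Thus $\Jl^{\rm r}_\kappa=0$ for all $\kappa$, and $W_0=0$ by Theorem \ref{upper}.

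For pure $v$ we have $J(u,v)=J(E^0u,v)$. To bound the upper value, it suffices to fix a pure $u$ and find a good pure reply. The reply moves $\bar\mu$ along a random walk and at the same time profits from any disagreement between individuals.

Let $m:=\lceil10\kappa^{1/3}\rceil$ and $\tau:=1/m$. Fix $\delta>0$ and put $\psi(a):=(-1)\vee(a/\delta)\wedge1$. For $\epsilon\in\{-1,1\}^m$, let $z$ be the continuous function with $z(0)=0$ and slope $\epsilon_k/6$ on the block $((k-1)\tau,k\tau]$. On this block set
\[
v^\epsilon(t):=z(t)+\frac{\epsilon_k}6+\frac13\Big(E\psi\big(u(t)-\bar u(t)\big)-\psi\big(u(t)-\bar u(t)\big)\Big),\qquad\bar u(t):=Eu(t).
\]
The expectations refer to the law $P^\epsilon$ generated by this very control. They are Lipschitz functions of that law for $D_t$, so Lemma \ref{fix} defines $P^\epsilon$, and with it the pure control $v^\epsilon$. Clearly $|v^\epsilon|\le1$. Since $Ev^\epsilon=z+\dot z$, equation \eqref{mean} gives $\bar\mu=z$.

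Put $\sigma(t):=E|u(t)-\bar u(t)|$. From $a\psi(a)\ge|a|-\delta$ and $|\bar u|\le1$ we obtain
\begin{equation}\label{run}
|z(t)|-E[u(t)v^\epsilon(t)]\ge-\frac{\epsilon_k\bar u(t)}6+\frac{\sigma(t)}3-\frac\delta3 .
\end{equation}

Fix $t$ in the $k$th block. Let $P^+$ and $P^-$ correspond to two sign vectors which differ only in that $\epsilon_k=\pm1$. These laws agree on $\F_{(k-1)\tau}$. During the block, the increments of $S$ are independent of that $\sigma$-field and are Poisson with intensities $\kappa\mu_j^\pm$, where $\mu_j^\pm\ge5/12$ and $|\mu_j^+-\mu_j^-|\le\tau/6$. The relative entropy of their two laws is at most
\[
\kappa\sum_j\int_{(k-1)\tau}^{k\tau}\frac{(\mu_j^+-\mu_j^-)^2}{\mu_j^-}\,ds\le\frac{\kappa\tau^3}2 .
\]
The state $x$ jumps during the block with probability at most $\tau$. Freezing it therefore changes each law by at most $2\tau$ in $D_t$. By Pinsker's inequality,
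\[
D_t(P^+,P^-)\le\sqrt{\kappa\tau^3}+4\tau\le1.
\]
So the minimum of the restrictions of $P^+$ and $P^-$ to $\F_t$ has mass at least $1/2$. Integrating $|\bar u^+-\bar u^-|\le|u-\bar u^+|+|u-\bar u^-|$ against it gives
\[
|\bar u^+(t)-\bar u^-(t)|\le2\big(\sigma^+(t)+\sigma^-(t)\big).
\]
Consequently the right side of \eqref{run}, averaged over $\epsilon$, is at least $-\delta/3$. The second and fourth moments of a sum of $m$ random signs show that its mean absolute value is at least $\sqrt{m/3}$. Hence
\[
\sup_vJ(u,v)\ge2^{-m}\sum_\epsilon\frac{|\epsilon_1+\dots+\epsilon_m|}{6m}-\frac\delta3\ge\frac1{6\sqrt{3m}}-\frac\delta3 .
\]
Let $\delta\to0$ and use $m\le11\kappa^{1/3}$.
\end{proof}

\begin{remark}
The replies $v^\epsilon$ are pure. The minimizer therefore cannot improve the exponent by hiding the randomness from the opponent.
\end{remark}

\section{The game without public randomness}

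We now restrict both players to pure controls, as in \cite{CDT}. Fix a Lipschitz function $g:\R\to[0,\infty)$ supported in $[0,1]$, with $\int g=\log2$. Let $T=2$ and
\[
I=\{-1,1\}^k\times\{-1,1\}^l,\qquad V=[-1,1]^k,\qquad U=[-1,1]^l,
\]
with uniform $\xi$. In state $(s,s')$, the spin $s_j$ flips at rate $g(t)(1-s_jv_j)/2$, and the spin $s'_j$ flips at rate $g(t-1)(1-s'_ju_j)/2$. Let $a(\mu)\in V$ and $b(\mu)\in U$ be twice the means of $s$ and $s'$, truncated to $[-1,1]$ in each coordinate. For a Lipschitz function $\Gamma$ on $V\times U$, the \emph{selection game} has payoffs
\[
f=0,\qquad h(\mu)=\Gamma(a(\mu),b(\mu)).
\]
It satisfies (A1). It satisfies (A2) because $H_i$ is the sum of a function of $u$ and a function of $v$.

\begin{proposition}\label{selection}
Let $\Gamma^c:=\inf_\varphi\max_{a\in V}\Gamma(a,\varphi(a))$, where the infimum is over continuous maps $\varphi:V\to U$. In the selection game,
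\[
\Jl_\kappa=\max_{a\in V}\min_{b\in U}\Gamma(a,b),\qquad
\Gamma^c\le\Ju_\kappa\le\max_{a\in V}\Gamma(a,0),\qquad
\lim_{\kappa\to\infty}\Ju_\kappa=\Gamma^c.
\]
\end{proposition}

\begin{proof}
The function $\rho(t):=2g(t)\exp(-\int_t^1g)$ is a probability density on $[0,1]$. Solving the linear equations for the mean spins gives
\[
a(\mu(2))=a(\mu(1))=\int_0^1\rho(t)Ev(t)\,dt,\qquad b(\mu(2))=\int_0^1\rho(t)Eu(1+t)\,dt.
\]
Thus the constant controls $v\equiv a$ and $u\equiv b$ produce $a$ and $b$, whatever the other player does. Moreover, $a(\mu(2))$ does not depend on $u$, because $u$ does not enter the intensities before time $1$. This gives the formula for $\Jl_\kappa$ and the upper bound on $\Ju_\kappa$.

For a pure $u$, let $\varphi(a)$ be the value of $b(\mu(2))$ against $v\equiv a$. By \eqref{stab}, $\varphi$ is continuous, so $\sup_vJ(u,v)\ge\Gamma^c$. Conversely, given a continuous $\varphi$, use $u(t)=\varphi(a(\widehat\mu(1)))$ for $t>1$. By \eqref{est}, $b(\mu(2))-\varphi(a(\mu(2)))\to0$ as $\kappa\to\infty$, uniformly in $v$.
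\end{proof}

\begin{example}\label{four}
Take $k=l=1$ and $\Gamma(a,b)=-b(a+b)$. Then $\max_a\min_b\Gamma=-1$. A continuous $\varphi$ either has a zero or has constant sign. If $\varphi>0$, then $\Gamma(-1,\varphi(-1))\ge0$, and if $\varphi<0$, then $\Gamma(1,\varphi(1))\ge0$. Hence $\Gamma^c=0$. This four-state game has $\Ju_\kappa=0$ and $\Jl_\kappa=-1$ for every $\kappa$.
\end{example}

In higher dimensions the obstruction cannot be detected algorithmically. We use \cite[Theorem 1.1(a)]{CKMVW}: there is no algorithm which, given finite simplicial complexes $A\subset X$ with $\dim X=4$ and a simplicial map $\chi$ from $A$ to a fixed simplicial $2$-sphere, decides whether $\chi$ extends continuously to $X$.

\begin{theorem}\label{undec}
Consider selection games with $k=9$, $l=3$ and piecewise linear $\Gamma$ with rational coefficients. No algorithm decides from $\Gamma$ whether $\Ju_\kappa-\Jl_\kappa\to0$ as $\kappa\to\infty$. This remains true under the promise that the gap either tends to $0$ or equals $1$ for every $\kappa$.
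\end{theorem}

\begin{proof}
We compute $\Gamma$ from an instance $(X,A,\chi)$. By the homotopy extension property, extendability depends only on the homotopy class of $\chi$, and is unchanged when $\chi$ is composed with a homotopy equivalence. After a subdivision and a composition with a fixed simplicial homotopy equivalence, we may thus assume that $\chi$ maps each simplex of $A$ affinely into $\partial U=\{|b|_\infty=1\}$, sending vertices to corners.

Embed $X$ in $V=[-1,1]^9$ by placing its vertices at rational points of the moment curve. Cut $V$ by rational hyperplanes so that every simplex of $X$ is a union of cells, and subdivide barycentrically. We get a triangulation of $V$ in which $X$ and $A$ are full subcomplexes. For $a\in V$ with barycentric coordinates $(a_\pi)$, indexed by the vertices $\pi$, put
\[
s_X(a):=\sum_{\pi\in X}a_\pi,\qquad r_X(a):=\frac1{s_X(a)}\sum_{\pi\in X}a_\pi\pi\quad\text{if }s_X(a)>0.
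\]
Define $s_A$ and $r_A$ in the same way. By fullness, $r_X$ and $r_A$ take values in $X$ and $A$. The map $F(a):=\sum_{\pi\in A}a_\pi\chi(\pi)$ is piecewise linear, and $F=s_A\,\chi\circ r_A$ where $s_A>0$. Set
\[
\Gamma(a,b):=\max\big\{0,\ s_X(a)-|b|_\infty,\ |b-F(a)|_\infty-3(1-s_A(a))\big\}.
\]
Since $s_A\le s_X\le1$, we have $\Gamma(a,b)=0$ in each of the cases
\begin{equation}\label{zero}
s_A(a)\ge\tfrac12,\quad b=s_X(a)\chi(r_A(a));\qquad\text{or}\qquad s_A(a)<\tfrac12,\quad|b|_\infty=s_X(a).
\end{equation}
Also $\Gamma(a,0)\le1$. By Proposition \ref{selection}, $\Jl_\kappa=0$ and $\Gamma^c\le\Ju_\kappa\le1$. It remains to show that $\Gamma^c=0$ if $\chi$ extends, and $\Gamma^c\ge1$ otherwise.

Suppose that $\varphi$ is continuous and $\Gamma(a,\varphi(a))<1$ for all $a$. Then $\varphi$ does not vanish on $X$, and $|\varphi-\chi|_\infty<1$ on $A$. On $A$ the segment from $\chi$ to $\varphi$ avoids the origin. So $\chi$ is homotopic to the restriction of $\varphi/|\varphi|_\infty:X\to\partial U$, and $\chi$ extends.

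Conversely, let $\bar\chi:X\to\partial U$ extend $\chi$. A point $a\in X$ with $s=s_A(a)\in(0,1)$ is uniquely of the form $s\,r_A(a)+(1-s)a'$, where $a'$ lies in the same simplex. Define $c(a)$ by replacing $s$ with $1\wedge2s$ in this expression, and put $c(a):=a$ if $s\in\{0,1\}$. Then $c:X\to X$ is continuous and equals $r_A$ on $\{s_A\ge1/2\}$. Let
\[
\varphi(a):=s_X(a)\,\bar\chi\big(c(r_X(a))\big),
\]
with $\varphi=0$ where $s_X=0$. This map is continuous and $|\varphi|_\infty=s_X$. If $s_A(a)\ge1/2$, then $s_A(r_X(a))\ge1/2$ and $r_A(r_X(a))=r_A(a)$. Thus $(a,\varphi(a))$ always satisfies \eqref{zero}, and $\Gamma^c=0$.
\end{proof}

\section{The zero-sum game on an observation network}

Consider $N$ individuals $x^1,\dots,x^N$ with independent initial states of law $\xi$ and empirical measure $\mu^N$. Individual $k$ jumps from $i$ to $j$ at rate $\lambda_{ij}(t,\mu^N(t-),u^k(t),v^k(t))$. The payoff is
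\[
J^N(u,v):=E\Big[\int_0^T\frac1N\sum_kf_{x^k(t)}\big(t,\mu^N(t),u^k(t),v^k(t)\big)dt+h(\mu^N(T))\Big].
\]
A \emph{network} $G$ is a family of sets $O_k\subset\{1,\dots,N\}$ with $k\in O_k$. A control is \emph{pure} if its $k$th component is predictable for the filtration of $(x^l)_{l\in O_k}$. It is \emph{randomized} if it may also use the public randomness of Section 3. Different individuals may follow different rules. The upper and lower values are denoted by $\Ju(G),\Jl(G)$ and $\Ju^{\rm r}(G),\Jl^{\rm r}(G)$.

\begin{definition}
Let $\mathcal M_G$ be the space of real $N\times N$ matrices with $M_{kl}=0$ for $l\notin O_k$. Writing $\bar y$ for the average of the coordinates of $y$, the \emph{sampling index} of $G$ is
\[
\gamma(G):=\min_{M\in\mathcal M_G}\ \max_{y\in[-1,1]^N}\Big(\frac1N\sum_k\big((My)_k-\bar y\big)^2\Big)^{1/2}.
\]
\end{definition}

Take a minimizing $M$ and put $\widehat\mu^k(t):=\pr\big(\sum_lM_{kl}e_{x^l(t-)}\big)$. Applying the definition to the indicator of each state, we obtain the pathwise bound
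\begin{equation}\label{estN}
\frac1N\sum_k|\widehat\mu^k(t)-\mu^N(t-)|^2\le n\,\gamma(G)^2.
\end{equation}

\begin{example}\label{expander}
Suppose that each individual observes its neighbors in a $d$-regular multigraph whose adjacency matrix has norm at most $\beta$ on vectors of mean zero. Dividing this matrix by $d$ gives $\gamma(G)\le\beta/d$. By Friedman's theorem \cite{Fr}, for every even $d\ge4$ and all large $N$ there is such a multigraph with $\beta\le2\sqrt d$. It has $\gamma(G)\le2/\sqrt d$.

In the other direction, if no member of a set $B$ observes a member of a set $A$, then $y=\mathbf 1_A$ gives $\gamma(G)^2\ge|A|^2|B|/N^3$. On a discrete torus of fixed dimension, with an observation radius that is $o(1)$ times the side length, $\gamma(G)$ therefore stays bounded away from zero.
\end{example}

\subsection{Characterization of the networks that give a value}

\begin{theorem}\label{network}
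\begin{itemize}
\item[(i)] Assume (A1)--(A2). For every $N$ and $G$ there are randomized controls $\widehat u,\widehat v$ such that
\[
J^N(\widehat u,v)\le W_0+\ep,\qquad J^N(u,\widehat v)\ge W_0-\ep,\qquad\ep:=C\big(\gamma(G)^{1/2}+N^{-1/2}\big),
\]
for all randomized $u,v$, even those that observe the whole population.
\item[(ii)] There is a two-state game satisfying (A1)--(A2) such that, for every $N$ and $G$,
\[
\Ju^{\rm r}(G)-\Jl^{\rm r}(G)\ge\Big(\frac{\gamma(G)^2}{2\pi}-\frac1N\Big)\log2 .
\]
\end{itemize}
Consequently, for networks $G_N$ on $N\to\infty$ individuals, the duality gap in randomized controls tends to zero in every game satisfying (A1)--(A2) if and only if $\gamma(G_N)\to0$. In that case both values tend to $W_0$.
\end{theorem}

\begin{proof}
(i) Take $\gamma:=\sqrt n\,\gamma(G)+1/N$ and $\eta:=\sqrt\gamma$, which we may assume to be small. Define $\widehat u^k$ by \eqref{strategy}, with $x^k$ and $\widehat\mu^k$ in place of $x$ and $\widehat\mu$. Put $Y:=\mu^N+Z$. Each jump of $\mu^N$ has the form $(e_j-e_i)/N$, and the total rate of these jumps is at most $CN$. By \eqref{taylor}, the drift of $w(t,Y(t))$ plus the running payoff is at most
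\[
q+\frac1N\sum_kH_{x^k}(t,\mu^N,p,\widehat u^k,v^k)+\A w(t,Y)+\frac C{N\eta},
\]
where $(q,p)$ is evaluated at $(t,Y(t-))$. By \eqref{estN}, Proposition \ref{key} applies to $(x^k,\widehat\mu^k,v^k)$ with a uniformly random index $k$. Since $1/N\le\gamma$, the displayed quantity is at most $C(\eta+|Z(t-)|+\gamma/\eta)$ for $t<T_\eta$. Moreover, $Ew(0,\mu^N(0))\le W_0+LN^{-1/2}$. We conclude as in Theorem \ref{upper}.

(ii) Let $I=\{-1,1\}$, $T=2$, $U=[-1,1]$ and $V=[-1,1]^2$, with uniform $\xi$. With $g$ as in Section 4, set
\[
\lambda_{i,-i}=g(t)\frac{1-iv_1}2,\qquad f_i=g(t-1)\big[(u-\bar\mu)^2-(v_2-\bar\mu)^2\big],\qquad h=0.
\]
The maximizer moves the spins before time $1$, and then both players guess their mean. The actions are separated in $H_i$, so (A2) holds. The reply $u^k=v_2^k$ shows that $\Jl^{\rm r}(G)\le0$.

For a correlation matrix $\Sigma$, let $\zeta$ be a centered Gaussian vector with covariance $\Sigma$, and put
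\[
Q(M,\Sigma):=\frac1N\sum_kE\big((M\zeta)_k-\bar\zeta\big)^2 .
\]
This function is convex in $M\in\mathcal M_G$ and affine in $\Sigma$. The correlation matrices form a compact convex set which contains $yy^\top$ for every $y\in\{-1,1\}^N$. The maximum in the definition of $\gamma(G)$ is attained at such a $y$. By the minimax theorem, we can therefore fix $\Sigma$ with
\begin{equation}\label{dual}
\inf_{M\in\mathcal M_G}Q(M,\Sigma)\ge\gamma(G)^2 .
\end{equation}

Fix a randomized $u$. To each value of $\zeta$ associate the constant reply
\[
v_1^k\equiv\sgn\zeta_k,\qquad v_2^k\equiv m(\zeta):=\frac1{2N}\sum_l\sgn\zeta_l.
\]
We average the payoff over $\zeta$, taken independent of the initial states and of all other randomness. Given $\zeta$, the individuals are independent, and $x^k(1)$ has mean $\frac12\sgn\zeta_k$. So the empirical mean $z$ at time $1$ has conditional mean $m(\zeta)$ and conditional variance at most $1/N$. It stays constant after time $1$.

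Fix $t>1$. The conditional expectation $E[u^k(t)\mid\zeta]$ is a function of $(\zeta_l)_{l\in O_k}$ alone. Project orthogonally onto the linear span of $\zeta_1,\dots,\zeta_N$ in $L^2$. An element of this span which is orthogonal to $(\zeta_l)_{l\in O_k}$ is independent of these variables. Hence the projection of $E[u^k(t)\mid\zeta]$ is a linear combination of $(\zeta_l)_{l\in O_k}$. We write it as $(M\zeta)_k/\sqrt{2\pi}$ with $M\in\mathcal M_G$. For the same reason, the projection of $\sgn\zeta_l$ is $\sqrt{2/\pi}\,\zeta_l$, so that of $m(\zeta)$ is $\bar\zeta/\sqrt{2\pi}$. By Jensen's inequality and \eqref{dual},
\[
\frac1N\sum_kE(u^k(t)-z)^2\ge\frac1N\sum_kE\big(E[u^k(t)\mid\zeta]-m(\zeta)\big)^2\ge\frac{Q(M,\Sigma)}{2\pi}\ge\frac{\gamma(G)^2}{2\pi}.
\]
Subtract $E(m(\zeta)-z)^2\le1/N$ and integrate against $g(t-1)\,dt$. This gives the required lower bound on $\sup_vJ^N(u,v)$.
\end{proof}

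\subsection{Approximate saddle-points in pure controls}
We finally remove the public randomness, under the following assumption.
\begin{itemize}
\item[(A3)] There is $c_1>0$ such that $\sum_{j\ne i}\lambda_{ij}(t,\mu,u,v)\ge c_1$ for all $i,t,\mu,u,v$.
\end{itemize}
This is weaker than the lower bound on each intensity imposed in \cite{CDT}. Sparse expanders alone still do not suffice.

\begin{proposition}\label{nohub}
There are a game satisfying (A1)--(A3) and a constant $c>0$ with the following property. If no individual in $G_N$ is observed by more than $c\log N$ individuals, then $\liminf_N\big(\Ju(G_N)-\Jl(G_N)\big)\ge1$.
\end{proposition}

\begin{proof}
Take Example \ref{four} and add a third spin which flips at rate $1$ and does not enter the payoff. Write $a^N:=a(\mu^N(2))$ and $b^N:=b(\mu^N(2))$. For a fixed $v$, the law of $a^N$ does not depend on $u$, and the controls $u\equiv\pm1$ give $b^N\to\pm1$ in $L^2$. Since $\Gamma(a,1)+\Gamma(a,-1)=-2$, we get $\Jl(G_N)\le-1+o(1)$.

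Now fix a pure $u$ and let $v\equiv a$. The first spins are independent, so $a^N\to a$ in $L^2$, uniformly in $a$. Construct each individual by thinning its own Poisson measure, of total rate $R:=1+2\|g\|_\infty$. Resample the initial state and the Poisson measure of one individual $l$. Let $\mathcal C(0):=\{l\}$, and let $k$ join $\mathcal C$ at the first point $t$ of its Poisson measure at which $O_k$ meets $\mathcal C(t-)$. The intensities do not depend on $\mu^N$, so the paths of individuals outside $\mathcal C(t)$ are unchanged up to time $t$.

With $d:=c\log N$, the size of $\mathcal C$ is dominated by a Yule process of rate $Rd$. Hence $E|\mathcal C(2)|^2\le2e^{4Rd}$. The resampling changes $b^N$ by at most $4|\mathcal C(2)|/N$, so the Efron--Stein inequality gives $\operatorname{Var}b^N\le16e^{4Rd}/N$. This tends to zero if $c<1/(4R)$. By \eqref{stab}, $\varphi(a):=Eb^N$ is continuous. Therefore, uniformly in $u$,
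\[
\sup_vJ^N(u,v)\ge\max_a\Gamma(a,\varphi(a))-o(1)\ge-o(1).\qedhere
\]
\end{proof}

Call an individual a \emph{hub} if it belongs to every $O_k$. The opponent can bias the jump times of the hubs, so we cannot use them to generate the symmetric process $Z$. We use them for a rounding which only requires a bounded density.

\begin{theorem}\label{pure}
Assume (A1)--(A3) and let $G$ have $r\ge1$ hubs. There are pure controls $\widehat u,\widehat v$ such that
\[
J^N(\widehat u,v)\le W_0+C\ep,\qquad J^N(u,\widehat v)\ge W_0-C\ep,\qquad\ep:=\gamma(G)^{1/4}+r^{-1/3},
\]
for all pure or randomized $u,v$, even those that observe the whole population.
\end{theorem}

\begin{proof}
We may assume that $\ep$ is small. Put $\eta:=\ep$, $\tau:=\ep^2$, $\delta:=\ep^3$ and $t_j:=j\tau$. For $\theta\in[0,1)$ define the rounding
\[
R_\theta(m):=\delta\big(\lfloor m_i/\delta+\theta\rfloor\big)_{i\in I}.
\]
Then $|R_\theta(m)-m|\le\sqrt n\,\delta$. The set of $\theta$ with $R_\theta(m)\ne R_\theta(m')$ has Lebesgue measure at most $\sqrt n\,|m-m'|/\delta$.

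Consider a step with $t_{j+1}\le T_\eta$. Let $s_j$ be the first jump time of a hub after $t_j$, truncated at $t_{j+1}$. Set
\[
\theta:=1-e^{-c_1r(s_j-t_j)},\qquad m^k:=R_\theta(\widehat\mu^k(t_j)),\qquad m:=R_\theta(\mu^N(t_j)).
\]
On $(s_j,t_{j+1}]$ let
\[
\widehat u^k(t):=u^*_{x^k(t-)}\big(t,\pr(m^k),p(t_j,m^k)\big).
\]
At all other times use a fixed action. This is a pure control, because everybody observes the hubs.

Fix $v$. The total jump intensity of the hubs lies in $[c_1r,Cr]$. Given the whole history up to $t_j$, the waiting time $s_j-t_j$ therefore has a density at most $Cre^{-c_1rs}$ at $s\in(0,\tau)$, and its mean is at most $1/(c_1r)$. On the event $\{s_j<t_{j+1}\}$, the conditional density of $\theta$ is thus at most $C$. By \eqref{estN},
\begin{equation}\label{agree}
\frac1N\sum_kP\big(m^k\ne m,\ s_j<t_{j+1}\big)\le C\gamma(G)/\delta\le C\ep .
\end{equation}
The process $\mu^N$ makes jumps of size $\sqrt2/N$ at rate at most $CN$, and $1/N\le1/r\le\ep^3$. Hence
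\begin{equation}\label{small}
E\big[(s_j-t_j)+|\mu^N(s_j)-m|\big]\le C\ep^3,\qquad E\sup_{t_j\le t\le t_{j+1}}|\mu^N(t)-m|^2\le C\ep^4 .
\end{equation}

Evaluate $(q,p)$ at $(t_j,m)$. These quantities are known at the stopping time $s_j$. Apply \eqref{taylor} at $(t_j,m)$ and use $w(t_j,m)\le w(t_j,\mu^N(t_j))+C\delta$. With \eqref{small}, we get
\begin{multline*}
E\big[w(t_{j+1},\mu^N(t_{j+1}))-w(t_j,\mu^N(t_j))\big]\\
\le E\big[q\,(t_{j+1}-s_j)+p\cdot(\mu^N(t_{j+1})-\mu^N(s_j))\big]+C\ep^3 .
\end{multline*}
Add the expected running payoff of the step. The sum is at most
\[
E\int_{s_j}^{t_{j+1}}\Big[q+\frac1N\sum_kH_{x^k(t)}\big(t,\mu^N(t),p,\widehat u^k(t),v^k(t)\big)\Big]dt+C\ep^3 .
\]
Use \eqref{sel} for the individuals with $m^k=m$, and boundedness for the others. By \eqref{super} at $(t_j,m)$ and the Lipschitz continuity of $H$, the integrand is at most
\[
C\Big(\eta+\tau+|\mu^N(t)-m|+\frac1N\#\{k:m^k\ne m\}\Big).
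\]
By \eqref{agree} and \eqref{small}, the step contributes at most $C\ep^3$. There are at most $T/\ep^2$ steps. The remaining time interval has length at most $C\ep$ and contributes at most $C\ep$, as in Theorem \ref{upper}. Finally, $Ew(0,\mu^N(0))\le W_0+LN^{-1/2}\le W_0+C\ep$.
\end{proof}

\begin{corollary}\label{sparse}
Assume (A1)--(A3) and let $\ep\in(0,1)$. For all sufficiently large $N$ there is a network in which each individual observes at most $C\ep^{-8}$ others, and on which the game has an $\ep$-saddle-point in pure controls with payoff within $\ep$ of $W_0$.
\end{corollary}

\begin{proof}
Take the $d$-regular network of Example \ref{expander} and turn $d$ individuals into hubs. This does not increase $\gamma(G)$, and each individual observes at most $2d$ others. The error in Theorem \ref{pure} is then at most $Cd^{-1/8}$.
\end{proof}

\begin{remark}
Unlike the exponent in Theorem \ref{upper}, the exponents in this section are not claimed to be optimal. The characterization in Theorem \ref{network} concerns randomized controls. For pure controls, we do not characterize the networks that lie between Proposition \ref{nohub} and Theorem \ref{pure}.
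\end{remark}

\section{Appendix}

\subsection*{Proof of Lemma \ref{fix}}
Let $\alpha$ and $\alpha'$ be predictable intensities which are bounded by $R$ and do not depend on the law. Take a Poisson measure of unit intensity on $[0,T]\times\mathcal E\times[0,R]$. At each of its points $(s,e,z)$, let the path jump to $e$ if $z\le\alpha_e(s,\omega)$. This constructs a law $P^\alpha$ with intensities $\alpha$, and that law is unique \cite{Ja}. Construct $P^{\alpha'}$ from the same Poisson measure and the same initial state. The two paths agree until a point occurs whose mark $z$ lies between the two intensities, evaluated along the first path. Hence
\begin{equation}\label{couple}
D_t(P^\alpha,P^{\alpha'})\le2E^\alpha\int_0^t\sum_e|\alpha_e(s)-\alpha'_e(s)|\,ds.
\end{equation}
For regular $\Lambda$ put $\Phi(Q):=P^{\Lambda(\cdot,Q)}$. By \eqref{couple},
\[
D_t(\Phi(Q),\Phi(Q'))\le C_\Lambda\int_0^tD_s(Q,Q')\,ds.
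\]
So some iterate of $\Phi$ is a contraction for the complete metric $D_T$, and $\Phi$ has a unique fixed point. This fixed point is the limit of the Picard iterates, which gives measurability in a parameter. Finally, apply \eqref{couple} to $\Lambda(\cdot,P)$ and $\Lambda'(\cdot,P')$, insert $\Lambda'(\cdot,P)$, and use Gronwall's inequality to obtain \eqref{stab}. \qed

\end{document}
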